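# Joint Diagonalization of Many Matrices within a Polylogarithmic Factor of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding one orthonormal basis that nearly diagonalizes $d$ Hermitian $k\times k$ matrices. Let $\varepsilon$ be the least achievable Frobenius norm of the off-diagonal entries. We give a randomized algorithm that reaches $O(\varepsilon\log^2k)$ in $\tilde O(k^3+dk^2)$ operations, and a polynomial-time algorithm that reaches $O(\varepsilon\sqrt{\log k})$. Earlier guarantees that assume no eigenvalue gap lose a power of $k$, even for $d=2$, which is the nearest normal matrix problem. Our factors depend neither on the gaps between joint eigenvalues nor on their spread. We view the joint eigenvalues as the parameters of a mixture of linear regressions, and adapt the event-wise analysis that Kwon and Caramanis developed for EM. Our rounding step also gives the sharp rate for almost commuting matrices in the normalized Hilbert–Schmidt norm. For fixed $d\ge3$, the worst-case distance to a commuting family from Hermitian contractions with commutators of size $\delta$ is $\Theta(\sqrt{\delta\log(1/\delta)})$.

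## 1 Introduction

Commuting Hermitian matrices have a common orthonormal eigenbasis. Matrices computed from data commute only approximately, and one then looks for the basis that makes their off-diagonal entries smallest in the least-squares sense. This is *approximate joint diagonalization*. It is a basic step in blind source separation, in the method of moments, and in the localization of electronic orbitals. For two matrices it is the classical problem of finding the normal matrix nearest to a given matrix [1, 2]. The objective is non-convex. Perturbation theory describes its minimizer when the joint eigenvalues are well separated. Without separation, all efficient methods that we know of are guaranteed only to within a power of the matrix size $k$.

In this paper we show that this polynomial loss is unnecessary. For every input, a basis within a factor $O(\log^2k)$ of optimal can be found at nearly the cost of reading the input and computing one eigendecomposition. In polynomial time the factor improves to $O(\sqrt{\log k})$. To our knowledge, these are the first subpolynomial approximation factors, for any $d\ge2$. We also determine how far almost commuting matrices can be from commuting ones in the normalized Hilbert–Schmidt norm.

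### 1.1 Related Work

The standard algorithms use Jacobi rotations [1, 3, 4] and have no global approximation guarantee. For $d=2$, László [5] showed that the Schur basis is within a factor $\sqrt k$ of optimal. He and Kressner [6, 7] analyzed the eigenbasis of one Gaussian combination of the matrices. They proved a bound that is linear in the optimal error and needs no gap, with a factor polynomial in $k$. Theirs is the closest earlier result. Both methods do lose a power of $k$ on some inputs (Remark 2).

A second line of work bounds the distance to a commuting family in terms of commutators. For two matrices in the operator norm, this is Lin's theorem [8], whose optimal rate $\delta^{1/2}$ is due to Kachkovskiy and Safarov [9]. In the normalized Hilbert–Schmidt norm, Glebsky [10] obtained $\delta^{1/6}$ for two matrices, and Filonov and Kachkovskiy [11] obtained $\delta^{1/4}$. Their exponents deteriorate as the number of matrices grows. Such bounds do not give approximation factors, because the optimal error can be far smaller than the bound.

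Kwon and Caramanis [12] studied EM for a mixture of many linear regressions. They split the error according to good and bad events. Good samples contribute almost nothing, and the damage done by a bad sample is offset by its small probability. The resulting error does not grow with the distances between the regression vectors. We carry this idea over to matrices.

Several other ingredients have precedents:

- Hastings [13] used products of smooth spectral windows to measure almost commuting matrices jointly.
- Lemma 4.1 is a hybrid argument in the sense of [14].
- Our pivoting rule is the sampler for determinantal processes in [15], and a randomized relative of the orbital localization method in [16].
- The decomposition of the cost in Appendix B parallels that of Marzari and Vanderbilt [17].
- Our lower bound applies the index obstruction for spin matrices [18, 19] at many scales. A related logarithm, for Gabor bases, appears in [20].

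### 1.2 Main Contribution

We first construct a *soft* solution, which is an overcomplete family of approximate joint eigenvectors. It comes from a randomized bisection on the spectra of a few Gaussian combinations of the matrices. Since these do not commute, each step disturbs the others. Following [12], we bound the error event by event. Small noise has no effect on a step, and a failed step costs no more than the current search radius. This gives a bound that is independent of the spread of the eigenvalues and of the number of steps.

We then round a finite sample from this family to an orthonormal basis. The main new fact is that randomly pivoted Gram–Schmidt increases the squared error by a factor of at most $1+2\ln k$ in expectation (Proposition 5.3). No rounding can improve the order of this factor. The improved approximation factor and the bound for almost commuting matrices follow by applying the same rounding to other soft solutions.

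## 2 Preliminaries

Let $A=(A_1,\dots,A_d)$ be Hermitian $k\times k$ matrices, $k\ge2$. For $x\in\mathbb R^d$ and $v\in\mathbb C^k$, write $\|(A-x)v\|^2=\sum_t\|(A_t-x_tI)v\|^2$. For an orthonormal basis $U=(u_1,\dots,u_k)$, define

$$
\operatorname{off}_A(U)^2=\sum_t\sum_{i\ne j}|u_i^*A_tu_j|^2=\sum_j\min_x\|(A-x)u_j\|^2,
\qquad \varepsilon(A)=\min_U\operatorname{off}_A(U).
$$

For fixed $U$, $\operatorname{off}_A(U)$ is a seminorm in $A$ and is at most $\|A\|_F=(\sum_t\|A_t\|_F^2)^{1/2}$.

Let $q_1,\dots,q_k$ be an optimal basis. Put $\beta_j=(q_j^*A_tq_j)_t\in\mathbb R^d$ and $D_t=\sum_j\beta_{jt}q_jq_j^*$. Then $D$ is a nearest commuting Hermitian family, and

$$
\varepsilon(A)^2=\|A-D\|_F^2=\sum_j\|(A-\beta_j)q_j\|^2. \tag{1}
$$

For $X\in\mathbb R^d$, let $A(X)=\sum_tX_tA_t$. Draw an eigenvalue $y$ of $A(X)$ with probability equal to the squared norm of the projection of $q_j$ onto its eigenspace. We call this the *spectral law* of $A(X)$ at $q_j$. Then

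$$
y=\langle X,\beta_j\rangle+e,\qquad \mathbb E e=0,\qquad \mathbb Ee^2=\|(A(X)-\langle X,\beta_j\rangle I)q_j\|^2. \tag{2}
$$

If $j$ is uniform, $y$ is a uniformly chosen eigenvalue. Thus the spectrum of $A(X)$ follows a mixture of $k$ linear regressions. Unlike in [12], the parameters need not be separated, and only the variance of the noise is controlled.

A *soft assignment* for $A$ is a finite family of vectors $v_a\in\mathbb C^k$ with labels $x_a\in\mathbb R^d$, such that $\sum_av_av_a^*=I$. Its *cost* is

$$
\Gamma=\sum_a\|(A-x_a)v_a\|^2.
$$

For each $j$, the numbers $|v_a^*q_j|^2$ sum to one, like the weights of an E-step. An orthonormal basis is a hard assignment.

### 2.1 The Algorithm

**Step 1: covariates.** Let $m_0=\lceil C\log k\rceil$. If $d\le m_0$, put $m=d$ and $B=A$. Otherwise put $m=m_0$, draw independent $X^{(1)},\dots,X^{(m)}\sim\mathcal N(0,I_d)$, and put $B_t=A(X^{(t)})/\sqrt m$. Let $R=\max_t\|B_t\|_{op}$. We may assume $R>0$.

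**Step 2: soft bisection.** Given $B_t$, a center $x\in\mathbb R$ and a radius $r>0$, let $G$ be the set of points of $[x-r,x+r]$ at distance more than $r/(2k)$ from every eigenvalue of $B_t$. Its length satisfies $|G|\ge r$. Define the *soft threshold*

$$
\theta(y)=\frac\pi2\cdot\frac{|G\cap(-\infty,y]|}{|G|},\qquad f_+=\sin\theta,\qquad f_-=\cos\theta .
$$

Start from $x^{(0)}=0\in\mathbb R^m$, and let $r_\ell=(R/3)(2/3)^\ell$. Each round $\ell=0,\dots,T-1$ has $m$ steps. Step $t$ takes a sign $s\in\{+,-\}$ and applies the matrix $f_s(B_t)$, with center $x_t^{(\ell)}$ and radius $r_\ell$. It then sets $x_t^{(\ell+1)}=x_t^{(\ell)}+sr_\ell$.

For a sequence of signs $\omega$, let $K_\omega$ be the product of the applied matrices, with later steps on the left. When $\omega$ has full length $mT$, let $x_\omega=x^{(T)}$. Since $f_+^2+f_-^2=1$, summing over the signs from last to first gives

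$$
\sum_\omega K_\omega^*K_\omega=I. \tag{3}
$$

So the columns of the matrices $K_\omega^*$, labelled by $x_\omega$, form a soft assignment for $B$. We call it the *population assignment*. The algorithm only samples from it.

**Step 3: sampling.** Let $\psi$ be a uniformly random coordinate vector. At each step, choose $s$ with probability $\|f_s(B_t)\psi\|^2$, and replace $\psi$ by the normalization of $f_s(B_t)\psi$. At the end, choose $i$ with probability $|\psi_i|^2$. Return the normalized $i$-th column of $K_\omega^*$, with label $x_\omega$.

From $n$ independent samples $(w_a,x_a)$, form

$$
S=\frac kn\sum_aw_aw_a^*,\qquad v_a=\sqrt{k/n}\;S^{-1/2}w_a .
$$

The algorithm fails if $S$ is singular.

**Step 4: rounding.** Start with $P=I$. For $i=1,\dots,k$, choose $a$ with probability $\|Pv_a\|^2/\operatorname{rank}P$, set $u_i=Pv_a/\|Pv_a\|$, and replace $P$ by $P-u_iu_i^*$. Output $U=(u_1,\dots,u_k)$.

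### 2.2 Notations

The letters $C,c$ denote positive universal constants that may change from line to line. Operations on tuples act componentwise, and squared norms are summed over the components. We write $[M,N]=MN-NM$, and $\|M\|_{hs}=\|M\|_F/\sqrt k$ for the normalized Hilbert–Schmidt norm.

Running times count exact arithmetic operations and evaluations of elementary functions. A Hermitian eigendecomposition is counted as $O(k^3)$ operations. The notation $\tilde O$ hides logarithms of $k$ and of the relative accuracy.

## 3 Main Results

We state the population result first and the finite-sample result second. Sections 4 and 5 prove them, with some details deferred to the appendices.

**Theorem 3.1.** *For every Hermitian tuple $B=(B_1,\dots,B_m)$ and every $T$, the population assignment has cost*

$$
\Gamma\le Cm^2(\log k)\,\varepsilon(B)^2+2kmR^2(4/9)^T.
$$

**Theorem 3.2.** *Let $0<\eta<\|A\|_F$, $n=\lceil Ck\log k\rceil$ and $T=\lceil C\log(k\|A\|_F/\eta)\rceil$. With probability at least $0.9$, the algorithm returns an orthonormal basis $U$ with*

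$$
\operatorname{off}_A(U)\le C\min\{d,\log k\}\,(\log k)\,\varepsilon(A)+\eta .
$$

*It uses $O(dk^2\log k+Tk^3\log^2k)$ operations.*

**Remark 1.** The factor involves neither the smallest nor the largest distance between the $\beta_j$, and the algorithm does not need to know $\varepsilon(A)$. Since $\operatorname{off}_A(U)$ can be evaluated, repetition raises the success probability. For real symmetric input, the proofs apply over $\mathbb R$ and the output is real.

With more time we obtain a better factor.

**Theorem 3.3.** *For $0<\eta<\|A\|_F$, there is a randomized algorithm, running in time polynomial in $k$, $d$ and $\log(\|A\|_F/\eta)$, that with probability at least $0.9$ returns $U$ with*

$$
\operatorname{off}_A(U)\le C\sqrt{\log k}\;\varepsilon(A)+\eta .
$$

**Remark 2 (Nearest normal matrix).** The Frobenius distance from $M=A_1+\mathrm iA_2$ to the normal matrices is $\varepsilon(A_1,A_2)$. We therefore find a normal matrix within a factor $O(\log k)$ of nearest in $\tilde O(k^3)$ operations, and within $O(\sqrt{\log k})$ in polynomial time.

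For comparison, let $M$ be the nilpotent Jordan block. Adding a corner entry makes it unitary, so $\varepsilon\le1$. Every Schur basis has error $\sqrt{k-1}$. The eigenbasis of $A_1$ is real up to phases and $A_2$ is purely imaginary, so this basis has error $\|A_2\|_F=\sqrt{(k-1)/2}$. Every nonzero real combination of $A_1$ and $A_2$ gives the same error, because $e^{\mathrm i\varphi}M$ is unitarily similar to $M$.

**Theorem 3.4.**

*(a) Let $0<\delta\le1/2$. Suppose $\|A_t\|_{op}\le1$ and $\|[A_t,A_l]\|_{hs}\le\delta$ for all $t,l$. Then there are commuting Hermitian $D_t$ with $\|D_t\|_{op}\le1$ and*

$$
\sum_t\|A_t-D_t\|_{hs}^2\le Cd^2\,\delta\log(1/\delta).
$$

*(b) For every sufficiently large $k$, there are three Hermitian $k\times k$ contractions with commutators of operator norm at most $2/k$ and $\varepsilon(A)^2\ge c\log k$. They have a soft assignment of cost at most $2$.*

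**Discussion of Main Results.** Take $k=\lceil2/\delta\rceil$ in (b), and append zero matrices if $d>3$. This shows that the rate $\delta\log(1/\delta)$ in (a) is optimal for every fixed $d\ge3$. For $d=2$, rescaling any noncommuting pair shows that the exponent of $\delta$ is optimal. We do not determine whether the logarithm is needed there.

Part (b) also shows that the best basis can have error $c\sqrt{\log k}$ times the square root of the best soft cost. Hence no analysis that compares only with soft assignments can improve Theorem 3.3. This is not a hardness result for the problem itself.

## 4 Analysis of the Population Algorithm

In this section $q_j$ and $\beta_j$ refer to an optimal basis for $B$. Fix one component, and write $q=q_j$ and $\beta=\beta_j$. By (3), $\Pr(\omega)=\|K_\omega q\|^2$ is a probability distribution on sign sequences. We bound $\mathbb E\|x^{(T)}-\beta\|^2$ under this distribution, using the good events

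$$
\mathcal E_\ell=\{\|x^{(\ell)}-\beta\|_\infty\le3r_\ell\}.
$$

The event $\mathcal E_0$ always holds. As in (2), let $e_t=y-\beta_t$, where $y$ has the spectral law of $B_t$ at $q$. Then $\sum_t\mathbb Ee_t^2=\|(B-\beta)q\|^2$.

### 4.1 Bounding the Probability of Bad Events

If $q$ were an exact joint eigenvector, every $\mathcal E_\ell$ would have probability one. In general, each step departs from this ideal behavior by at most $\alpha_{\ell,t}$, where

$$
\alpha_{\ell,t}^2=\frac{\pi^2}4\,\mathbb E\Big[\min\{1,|e_t|/r_\ell\}^2\,\mathbf 1\{|e_t|>r_\ell/(2k)\}\Big].
$$

**Lemma 4.1.** *For $0\le\ell<T$, we have $\Pr(\mathcal E_{\ell+1}^c)^{1/2}\le\sum_{l\le\ell}\sum_t\alpha_{l,t}$.*

The proof is in Appendix A.

### 4.2 Bounding the Sum over Rounds

The direct estimate $r_\ell^2\alpha_{\ell,t}^2\le C\,\mathbb Ee_t^2$ charges the whole noise variance to every round. Its sum grows with $T$, and hence with $R$. Splitting by events removes this dependence.

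**Lemma 4.2.** *For every $t$, we have $\sum_{\ell\ge0}r_\ell^2\alpha_{\ell,t}^2\le C(\log k)\,\mathbb Ee_t^2$.*

*Proof.* Fix a value $e$ of $e_t$. Up to the factor $\pi^2/4$, round $\ell$ contributes $\min\{r_\ell,|e|\}^2\,\mathbf 1\{|e|>r_\ell/(2k)\}$. There are three cases.

1. If $|e|\le r_\ell/(2k)$, the contribution is zero.
2. If $r_\ell/(2k)<|e|\le r_\ell$, it is $e^2$. This happens in at most $1+\log_{3/2}(2k)$ rounds.
3. If $|e|>r_\ell$, it is $r_\ell^2$. These terms form a geometric series with sum at most $9e^2/5$.

Add the three cases and take the expectation. $\square$

*Proof of Theorem 3.1.* If all the good events hold, then $\|x^{(T)}-\beta\|^2\le9mr_T^2$. Otherwise, let $\mathcal E_{\ell+1}$ be the first to fail. From round $\ell$ onward, each coordinate moves by at most $\sum_{l\ge\ell}r_l=3r_\ell$. Since $\mathcal E_\ell$ holds, $\|x^{(T)}-\beta\|_\infty\le6r_\ell$. Therefore

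$$
\mathbb E\|x^{(T)}-\beta\|^2\le9mr_T^2+36m\sum_{\ell<T}r_\ell^2\Pr(\mathcal E_{\ell+1}^c).
$$

Put $z_l=r_l\sum_t\alpha_{l,t}$. Lemma 4.1, Young's convolution inequality and Cauchy–Schwarz give

$$
\sum_{\ell<T} r_\ell^2\Pr(\mathcal E_{\ell+1}^c)\le\sum_\ell\Big(\sum_{l\le\ell}(2/3)^{\ell-l}z_l\Big)^2\le9\sum_lz_l^2\le9m\sum_t\sum_lr_l^2\alpha_{l,t}^2 .
$$

By Lemma 4.2, for every $j$,

$$
\sum_\omega\|K_\omega q_j\|^2\|x_\omega-\beta_j\|^2\le9mr_T^2+Cm^2(\log k)\|(B-\beta_j)q_j\|^2. \tag{4}
$$

Taking adjoints and expanding the Frobenius norm in the basis $(q_j)$,

$$
\Gamma=\sum_\omega\|(B-x_\omega)K_\omega^*\|_F^2=\sum_j\sum_\omega\|K_\omega(B-x_\omega)q_j\|^2 .
$$

Write $B-x_\omega=(B-\beta_j)+(\beta_j-x_\omega)$. By (3),

$$
\Gamma\le2\sum_j\|(B-\beta_j)q_j\|^2+2\sum_j\sum_\omega\|K_\omega q_j\|^2\|x_\omega-\beta_j\|^2 .
$$

Now apply (4), (1) and $9r_T^2=R^2(4/9)^T$. $\square$

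## 5 Finite Sample Analysis

It remains to control Steps 1, 3 and 4. The first two lose only constant factors.

**Lemma 5.1.** *With probability at least $0.97$, Step 1 gives $\varepsilon(B)\le10\varepsilon(A)$ and $\|B\|_F\le10\|A\|_F$, and every orthonormal basis $U$ satisfies*

$$
\operatorname{off}_A(U)\le2\operatorname{off}_B(U)+21\varepsilon(A).
$$

**Lemma 5.2.** *Let $\Gamma$ be the cost of the population assignment, and let $n\ge Ck\log k$. With probability at least $0.98$, Step 3 gives a soft assignment for $B$ of cost at most $200\Gamma$.*

The proofs are in Appendices C and B, respectively.

Step 4 needs more care. The selected vectors can be badly conditioned, so a perturbation bound for Gram–Schmidt would lose a power of $k$. We instead show that the cost of the problem remaining in the range of $P$ does not increase in expectation.

For $1\le h\le k$, define $\operatorname{off}_B^{(h)}(U)$ like $\operatorname{off}_B(U)$, but omit the entries with both $i,j>k-h$. In particular, $\operatorname{off}^{(1)}=\operatorname{off}$.

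**Proposition 5.3.** *Apply Step 4 to any soft assignment of cost $\Gamma$ for any Hermitian tuple $B$. Then, for $1\le h\le k$,*

$$
\mathbb E\operatorname{off}_B^{(h)}(U)^2\le\big(1+2\ln(k/h)\big)\,\Gamma .
$$

The proof is in Appendix B.

*Proof of Theorem 3.2.* Combine Theorem 3.1, Lemma 5.2, Proposition 5.3 with $h=1$, and Markov's inequality. Conditionally on $B$, with probability at least $0.97$,

$$
\operatorname{off}_B(U)\le Cm(\log k)\,\varepsilon(B)+C\sqrt{km\log k}\;R\,(2/3)^T.
$$

On the event of Lemma 5.1 we have $R\le10\|A\|_F$, so the choice of $T$ makes the last term at most $\eta/2$. That lemma and $m\le C\min\{d,\log k\}$ give the error bound.

Step 1 and the eigendecompositions of the $B_t$ take $O(mdk^2+mk^3)$ operations. After that, applying one matrix $f_s(B_t)$ to a vector takes $O(k^2)$. Each sample needs $mT$ such applications to draw $(\omega,i)$, and $mT$ more to compute the column of $K_\omega^*$. Forming the $v_a$ and performing Step 4 take $O(nk^2)$. Adding these gives the stated count. $\square$

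Theorems 3.3 and 3.4 are proved in Appendix D.

## 6 Conclusion and Future Works

We showed that approximate joint diagonalization, including the nearest normal matrix problem, can be solved efficiently within a polylogarithmic factor on every input. The event-wise analysis gives a near-cubic algorithm whose error is independent of the geometry of the joint eigenvalues. Random pivoting converts soft solutions to bases at the optimal logarithmic price.

We have not obtained a constant factor. By Theorem 3.4(b), this would require a stronger lower bound on $\varepsilon(A)$ than soft assignments provide. It would also be interesting to reach $O(\sqrt{\log k})$ in near-cubic time, and to decide whether the logarithm in Theorem 3.4(a) is needed for two matrices or for real symmetric matrices.

## Appendix A. Proofs for the Population Algorithm

*Proof of Lemma 4.1.* Consider a soft threshold with center $x$ and radius $r$. The function $\theta$ takes values in $[0,\pi/2]$ and is $\pi/(2r)$-Lipschitz. It is constant within distance $r/(2k)$ of each eigenvalue $y$ of $B_t$. Hence, for such $y$ and any real $b$,

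$$
\sum_{s=\pm}(f_s(y)-f_s(b))^2\le|\theta(y)-\theta(b)|^2\le\frac{\pi^2}4\min\Big\{1,\frac{|y-b|}r\Big\}^2\mathbf 1\Big\{|y-b|>\frac r{2k}\Big\}.
$$

Integrate against the spectral law of $B_t$ at $q$. Whatever the center, step $t$ of round $\ell$ satisfies

$$
\sum_s\|(f_s(B_t)-f_s(\beta_t)I)q\|^2\le\alpha_{\ell,t}^2. \tag{5}
$$

For a sign sequence $\omega$ of length $p$, let $\kappa_\omega$ be the scalar obtained from $K_\omega$ by replacing each factor $f_s(B_t)$ with $f_s(\beta_t)$. As in (3), $\sum_{|\omega|=p}\kappa_\omega^2=1$. Put

$$
\Delta_p^2=\sum_{|\omega|=p}\|K_\omega q-\kappa_\omega q\|^2,\qquad\Delta_0=0.
$$

Suppose step $p+1$ is step $t$ of round $\ell$. Then

$$
K_{\omega s}q-\kappa_{\omega s}q=f_s(B_t)(K_\omega q-\kappa_\omega q)+\kappa_\omega(f_s(B_t)-f_s(\beta_t)I)q .
$$

Summed over $(\omega,s)$, the squared norms of the first term give $\Delta_p^2$. By (5), those of the second term give at most $\alpha_{\ell,t}^2$. Minkowski's inequality yields $\Delta_{p+1}\le\Delta_p+\alpha_{\ell,t}$.

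Next, suppose $\omega$ consists of $\ell$ complete rounds and $\kappa_\omega\ne0$. We claim that $\mathcal E_\ell$ holds, and argue by induction. Suppose $|\beta_t-x_t^{(l)}|\le3r_l$ and the sign of step $t$ in round $l$ is $+$. Since $f_+(\beta_t)\ne0$, we have $\beta_t>x_t^{(l)}-r_l$. Thus

$$
|\beta_t-x_t^{(l+1)}|\le2r_l=3r_{l+1}.
$$

The sign $-$ is symmetric, which proves the claim.

Finally, the probability of a prefix $\omega$ is $\|K_\omega q\|^2$. Every prefix of $\ell+1$ rounds that violates $\mathcal E_{\ell+1}$ has $\kappa_\omega=0$. Hence $\Pr(\mathcal E_{\ell+1}^c)\le\Delta_{m(\ell+1)}^2$, and the lemma follows. $\square$

## Appendix B. Proofs for the Finite-Sample Algorithm

### B.1 Sampling

*Proof of Lemma 5.2.* Step 3 selects $(\omega,i)$ with probability $k^{-1}\sum_b|(K_\omega)_{ib}|^2$. This is $1/k$ times the squared norm of the $i$-th column of $K_\omega^*$. Therefore

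$$
\mathbb E\,w_aw_a^*=I/k,\qquad\mathbb E\|(B-x_a)w_a\|^2=\Gamma/k.
$$

We use the matrix Chernoff bound [21]. If $Z_a$ are independent $k\times k$ matrices with $0\preceq Z_a\preceq I$ and $\sum_a\mathbb EZ_a=\mu I$, then $\Pr(\lambda_{\min}(\sum_aZ_a)\le\mu/2)\le ke^{-\mu/8}$. With $\mu=n/k$, this gives $S\succeq I/2$ with probability at least $0.99$.

Let $W$ have columns $\sqrt{k/n}\,w_a$, and let $\Lambda_t=\operatorname{diag}(x_{1t},\dots,x_{nt})$. By Markov's inequality, $\|BW-W\Lambda\|_F^2\le100\Gamma$ with probability at least $0.99$. Assume both events.

The matrix $V=S^{-1/2}W$ has columns $v_a$ and satisfies $VV^*=I$. Put

$$
M=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad H_t=\begin{pmatrix}B_t&0\\0&\Lambda_t\end{pmatrix},\qquad\phi(y)=\max\{-1,\min\{1,\sqrt2\,y\}\}.
$$

The nonzero eigenvalues of $M$ have modulus at least $1/\sqrt2$. So $\phi(M)$ is the matrix $M$ with $V$ in place of $W$. Lemma C.1, applied to $[\phi(M),H_t]$, gives

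$$
\|B_tV-V\Lambda_t\|_F^2\le2\|B_tW-W\Lambda_t\|_F^2 .
$$

Summing over $t$ proves the lemma. $\square$

### B.2 Rounding

*Proof of Proposition 5.3.* Define

$$
\bar B_t=\sum_ax_{at}v_av_a^*,\qquad Q=\sum_a\|x_a\|^2v_av_a^*.
$$

For an orthogonal projection $P$, put

$$
\Psi(P)=\operatorname{tr}(PQ)-\|P\bar BP\|_F^2=\sum_a\|(P\bar BP-x_a)Pv_a\|^2. \tag{6}
$$

To check the second equality, expand the squares and use $\sum_aPv_av_a^*P=P$ and $\sum_ax_{at}Pv_av_a^*P=P\bar B_tP$. The same expansion gives

$$
\Gamma=\|B-\bar B\|_F^2+\Psi(I). \tag{7}
$$

Condition on the current projection $P$, of rank $p$. Let $u$ be the next vector, and put $P'=P-uu^*$. The sampling rule gives $\mathbb E\,uu^*=P/p$. Let

$$
\xi=\|P'\bar Bu\|^2=\min_x\|(P\bar BP-x)u\|^2.
$$

Choosing $x$ to be the label of the selected vector and using (6), we get

$$
\mathbb E\,\xi\le\Psi(P)/p. \tag{8}
$$

Passing from $P\bar BP$ to $P'\bar BP'$ removes the column of $u$ and the rest of its row. Hence $\|P\bar BP\|_F^2-\|P'\bar BP'\|_F^2=\|P\bar Bu\|^2+\xi$, and

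$$
\Psi(P')=\Psi(P)-\big(u^*Qu-\|P\bar Bu\|^2\big)+\xi .
$$

Since $\mathbb E\,uu^*=P/p$, the term in parentheses has expectation exactly $\Psi(P)/p$. By (8), $\mathbb E\Psi(P')\le\Psi(P)$. Consequently, at the step of rank $p$, the unconditional expectation of $\xi$ is at most $\Psi(I)/p$.

At that step, $\xi$ is the sum of $|u_j^*\bar B_tu|^2$ over all $t$ and all later basis vectors $u_j$. So $\operatorname{off}_{\bar B}^{(h)}(U)^2$ is twice the sum of $\xi$ over the steps of rank $p>h$. Therefore

$$
\mathbb E\operatorname{off}_{\bar B}^{(h)}(U)^2\le2\Psi(I)\sum_{p=h+1}^k\frac1p\le2\ln(k/h)\,\Psi(I).
$$

By the triangle inequality,

$$
\big(\mathbb E\operatorname{off}_B^{(h)}(U)^2\big)^{1/2}\le\|B-\bar B\|_F+\sqrt{2\ln(k/h)\,\Psi(I)} .
$$

Cauchy–Schwarz and (7) finish the proof. $\square$

## Appendix C. Proof of Auxiliary Lemmas

The following inequality is standard.

**Lemma C.1.** *Suppose real functions $\phi_\nu$ satisfy $\sum_\nu(\phi_\nu(y)-\phi_\nu(y'))^2\le L^2(y-y')^2$ for all $y,y'$. Then, for Hermitian $M$ and any $H$,*

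$$
\sum_\nu\|[\phi_\nu(M),H]\|_F^2\le L^2\|[M,H]\|_F^2.
$$

*Proof.* In an eigenbasis of $M$ with eigenvalues $y_i$, the $(i,j)$ entry of $[\phi_\nu(M),H]$ is $(\phi_\nu(y_i)-\phi_\nu(y_j))H_{ij}$. That of $[M,H]$ is $(y_i-y_j)H_{ij}$. $\square$

*Proof of Lemma 5.1.* There is nothing to prove if $B=A$. Otherwise we use the Johnson–Lindenstrauss argument. Let $D$ and $\beta_j$ be as in (1), and put $D'_t=D(X^{(t)})/\sqrt m$. This family commutes and has joint eigenvalues $\beta_j'=(\langle X^{(t)},\beta_j\rangle/\sqrt m)_t$.

We have $\mathbb E\|B-D'\|_F^2=\varepsilon(A)^2$ and $\mathbb E\|B\|_F^2=\|A\|_F^2$. By Markov's inequality, with probability at least $0.98$,

$$
\varepsilon(B)\le\|B-D'\|_F\le10\varepsilon(A),\qquad\|B\|_F\le10\|A\|_F.
$$

Also, $\Pr(\chi_m^2<m/4)\le e^{-cm}$. By a union bound, with probability at least $0.99$ we have $\|\beta_i'-\beta_j'\|\ge\|\beta_i-\beta_j\|/2$ for all $i,j$.

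For a unit vector $u$, the quantity $\min_x\|(D-x)u\|^2$ is the variance of the distribution with mass $|q_j^*u|^2$ at $\beta_j$. Hence

$$
\operatorname{off}_D(U)^2=\frac12\sum_l\sum_{i,j}|q_i^*u_l|^2|q_j^*u_l|^2\|\beta_i-\beta_j\|^2 .
$$

The same formula holds for $D'$, so $\operatorname{off}_D(U)\le2\operatorname{off}_{D'}(U)$. Thus

$$
\operatorname{off}_A(U)\le\varepsilon(A)+2\operatorname{off}_{D'}(U)\le21\varepsilon(A)+2\operatorname{off}_B(U).\qquad\square
$$

## Appendix D. Deferred Proofs

### D.1 Proof of Theorem 3.3

Perform Step 1. Let $\varepsilon=\varepsilon(B)$, and let $q_j,\beta_j,D$ refer to $B$. We alternate between proposing labels and optimizing the soft assignment.

Put $R'=\|B\|_F$, $\tau=c\eta/\sqrt{\log k}$ and $L=\max\{1,\lceil\log_2(\sqrt kR'/\tau)\rceil\}$. Let $\mathcal Z$ consist of the points of $(2\sqrt m)^{-1}\mathbb Z^m$ of norm at most $5/4$. Every point of the unit ball is within $1/4$ of $\mathcal Z$. A volume comparison gives $|\mathcal Z|\le C^m\le k^{C'}$.

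For a finite set $\mathcal C\subset\mathbb R^m$, let $\rho(\mathcal C)^2=\sum_j\operatorname{dist}(\beta_j,\mathcal C)^2$. Start with $\mathcal C=\{0\}$, so that $\rho(\mathcal C)\le R'$. Each iteration has three parts.

*Proposing.* Let

$$
\mathcal C^+=\{x+2^{-l}R'z:\ x\in\mathcal C,\ z\in\mathcal Z,\ 0\le l\le L\}\supseteq\mathcal C .
$$

Since $0\in\mathcal C$, each $\operatorname{dist}(\beta_j,\mathcal C)$ is at most $R'$. If it lies in $(2^{-l-1}R',2^{-l}R']$ for some $l\le L$, passing to $\mathcal C^+$ at least halves it. Otherwise it is already at most $\tau/\sqrt k$. Hence $\rho(\mathcal C^+)\le\rho(\mathcal C)/2+\tau$.

*Assigning.* Consider the semidefinite program

$$
\min\ \sum_{x\in\mathcal C^+}\operatorname{tr}\Big(M_x\sum_t(B_t-x_tI)^2\Big)\quad\text{subject to}\quad M_x\succeq0,\quad\sum_xM_x=I .
$$

Writing each $M_x$ as a sum of rank-one matrices turns a feasible point into a soft assignment of the same cost. Assigning each $q_j$ to the label nearest $\beta_j$ shows that the optimum is at most $\varepsilon^2+\rho(\mathcal C^+)^2$.

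The feasible set is bounded. In its affine hull it contains a ball of radius $1/|\mathcal C^+|$ around $M_x=I/|\mathcal C^+|$. So the ellipsoid method [22] finds a feasible point within $\tau^2$ of the optimum in polynomial time. Its cost satisfies

$$
\sqrt\Gamma\le\varepsilon+\rho(\mathcal C)/2+2\tau. \tag{9}
$$

*Pruning.* The constraint and the cost are at most $k^2+1$ real linear equations. Carathéodory's elimination procedure rescales the $M_x$ by nonnegative numbers, preserving both, so that at most $k^2+1$ remain nonzero. Let $\mathcal C'$ consist of their labels and $0$. It replaces $\mathcal C$ in the next iteration.

The cost of this assignment for $D$ is $\sum_{j,x}(q_j^*M_xq_j)\|\beta_j-x\|^2$, which is at least $\rho(\mathcal C')^2$. By Minkowski's inequality, the same cost is at most $(\sqrt\Gamma+\varepsilon)^2$. With (9), this gives

$$
\rho(\mathcal C')\le\rho(\mathcal C)/2+2\varepsilon+2\tau .
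$$

After $L$ iterations, $\rho\le4\varepsilon+5\tau$. The next iteration yields a soft assignment with $\sqrt\Gamma\le3\varepsilon+5\tau$. Apply Step 4 to it. Proposition 5.3, Markov's inequality and Lemma 5.1 give the theorem. $\square$

### D.2 Proof of Theorem 3.4(a)

Let $r=\sqrt{d\delta}$. For $\nu\in\mathbb Z$, put

$$
\phi_\nu(y)=\cos\big(\tfrac\pi2(y/r-\nu)\big)\,\mathbf 1\{|y/r-\nu|\le1\}.
$$

Then $\sum_\nu\phi_\nu^2=1$, and Lemma C.1 applies with $L=\pi/(2r)$. For $\nu\in\mathbb Z^d$, let $N_\nu=\phi_{\nu_1}(A_1)\cdots\phi_{\nu_d}(A_d)$. Only finitely many of these are nonzero, and $\sum_\nu N_\nu N_\nu^*=I$. Their columns, labelled by $r\nu$, form a soft assignment.

In $(A_t-r\nu_tI)N_\nu$, commute the first factor to the right until it meets $\phi_{\nu_t}(A_t)$. This gives $t$ terms. For each $l<t$, there is a term in which the $l$-th factor is replaced by $[A_t,\phi_{\nu_l}(A_l)]$. In the last term, the $t$-th factor is replaced by $(A_t-r\nu_tI)\phi_{\nu_t}(A_t)$.

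When we sum the squared Frobenius norms of one such term over $\nu$, the unchanged factors disappear, because $\sum_\nu\phi_\nu^2=1$. Each commutator term then gives at most $k(\pi\delta/2r)^2$, by Lemma C.1. The last term gives at most $kr^2$. Therefore

$$
\Big(\sum_\nu\|(A_t-r\nu_tI)N_\nu\|_F^2\Big)^{1/2}\le\sqrt k\Big(r+\frac{\pi d\delta}{2r}\Big)\le3\sqrt{kd\delta},
$$

and $\Gamma\le9d^2\delta k$.

Apply Proposition 5.3 with $h=\max\{1,\lfloor\delta k\rfloor\}\ge\delta k/2$. If $h=1$, no off-diagonal entry is omitted. Otherwise, the omitted entries lie in $h\times h$ compressions of the contractions $A_t$, so they contribute at most $dh\le d\delta k$. Thus

$$
\varepsilon(A)^2\le9d^2\delta k\,(1+2\ln(2/\delta))+d\delta k .
$$

Let $D_t$ be the diagonal part of $A_t$ in an optimal basis, and divide by $k$. $\square$

### D.3 Proof of Theorem 3.4(b)

Let $s=(k-1)/2$, and let $J_1,J_2,J_3$ be the spin-$s$ matrices. They satisfy $[J_1,J_2]=\mathrm iJ_3$ cyclically, $\sum_tJ_t^2=s(s+1)I$ and $\|J_t\|_{op}=s$. Put $A=J/(s+1)$. These are contractions whose commutators have norm at most $2/k$.

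Let $dz$ be the uniform probability measure on $\mathbb S^2$, and let $v_z$ be a unit top eigenvector of $J(z)$. We use the standard coherent-state identities (see [23]):

$$
k\!\int\! v_zv_z^*\,dz=I,\quad k\!\int\! z_t\,v_zv_z^*\,dz=A_t,\quad v_z^*J_tv_z=sz_t,\quad|v_z^*v_w|^2=\Big(1-\frac{\|z-w\|^2}4\Big)^{k-1}.
$$

They give $k\int\|(A-z)v_z\|^2dz=k/(s+1)\le2$. By Carathéodory's theorem, a finite soft assignment has the same cost.

Let $\varepsilon=\varepsilon(A)$, with $q_j$ and $\beta_j$ as in (1). Define an isometry $V:\mathbb C^k\to L^2(\mathbb S^2)$ by $(Vu)(z)=\sqrt k\,v_z^*u$, and put $F_j=Vq_j$. Let $b_j$ be a point of $\mathbb S^2$ nearest to $\beta_j$, so that $\|z-b_j\|\le2\|z-\beta_j\|$ on the sphere. Then

$$
\sum_j\int\|z-b_j\|^2|F_j(z)|^2dz\le4k\int\|(D-z)v_z\|^2dz\le4(\varepsilon+\sqrt2)^2. \tag{10}
$$

We show that the left side is at least $c\log k$.

*An obstruction in each cap.* Fix a pole and a radius $\rho\in(0,\pi]$. In spherical coordinates about the pole, let $g:\mathbb S^2\to\mathbb S^2$ send $(\vartheta,\varphi)$ to $(\min\{\pi,\pi\vartheta/\rho\},\varphi)$. This map is $C/\rho$-Lipschitz and is constant outside the cap of radius $\rho$. It depends continuously on $\rho$, and is the identity for $\rho=\pi$.

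Let $\sigma_t$ be the Pauli matrices, and put $\gamma(z)=\sum_tg_t(z)\sigma_t$. This matrix has eigenvalues $\pm1$, and $\|\gamma(z)-\gamma(w)\|_{op}=\|g(z)-g(w)\|$. Write $V$ also for $V\otimes I_2$, and let $M_\gamma$ be multiplication by $\gamma$. Define two $2k\times2k$ matrices,

$$
Z=V^*M_\gamma V,\qquad H=\sum_jq_jq_j^*\otimes\gamma(b_j).
$$

The projection $\Pi=VV^*$ has kernel $k\,v_z^*v_w$. For fixed $z$ and uniform $w$, the variable $\|z-w\|^2/4$ is uniform on $[0,1]$. So Schur's test gives

$$
\|[M_\gamma,\Pi]\|_{op}\le\frac{Ck}\rho\int_0^1\sqrt u\,(1-u)^{(k-1)/2}du\le\frac C{\rho\sqrt k}.
$$

Since $I-Z^2=V^*M_\gamma(I-\Pi)M_\gamma V$, we get $\|I-Z^2\|_{op}\le C/(\rho^2k)$. Hence $Z$ is invertible for all $\rho\in[C_0/\sqrt k,\pi]$, where $C_0$ is a universal constant. Its number of positive eigenvalues is constant on this interval.

At $\rho=\pi$, we have $Z=(s+1)^{-1}\sum_tJ_t\otimes\sigma_t$. By the Clebsch–Gordan decomposition, $\sum_tJ_t\otimes\sigma_t$ has eigenvalue $s$ with multiplicity $k+1$, and $-(s+1)$ with multiplicity $k-1$. So for every $\rho$ in the interval, $Z$ is positive on a subspace of dimension $k+1$. This subspace contains a nonzero vector of the $k$-dimensional space on which $H=-I$. Therefore $\|Z-H\|_{op}\ge1$.

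Now $Z-H=V^*Y$, where $Y=M_\gamma V-VH$. So $\|Y\|_{op}\ge1$. The operator $Y$ has kernel

$$
Y(z,j)=F_j(z)\big(\gamma(z)-\gamma(b_j)\big).
$$

*Splitting by events.* Take a uniformly shifted cubic grid in $\mathbb R^3$ of side $c_1\rho$. Write $Y=Y_1+Y_2$, where $Y_1$ keeps the pairs $(z,j)$ with $z$ and $b_j$ in the same cube.

The operator $Y_1$ is a direct sum over cubes. In each block we may subtract from $\gamma$ one of its values on that cube. Since $\|V\|_{op}=1$, the block then has norm at most twice the oscillation of $\gamma$ on the cube, which is at most $Cc_1$. Choose $c_1$ so that $\|Y_1\|_{op}\le1/2$. Then $\|Y_2\|_F\ge1/2$ for every shift.

The grid separates $z$ from $b_j$ with probability at most $C\min\{1,\|z-b_j\|/\rho\}$. Averaging $\|Y_2\|_F^2$ over the shift gives

$$
c\le\sum_j\int\|g(z)-g(b_j)\|^2\min\{1,\|z-b_j\|/\rho\}\,|F_j(z)|^2dz. \tag{11}
$$

*Summing over caps and scales.* For $C_0/\sqrt k\le\rho\le1$, choose at least $c\rho^{-2}$ disjoint caps of radius $\rho$. For a given pair $(z,j)$, at most two of the corresponding maps satisfy $g(z)\ne g(b_j)$. For those, $\|g(z)-g(b_j)\|\le C\min\{1,\|z-b_j\|/\rho\}$. Summing (11) over the caps gives

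$$
c\le\sum_j\int\rho^2\min\{1,\|z-b_j\|/\rho\}^3\,|F_j(z)|^2dz .
$$

For every $u\ge0$, the sum of $\rho^2\min\{1,u/\rho\}^3$ over all dyadic $\rho$ is at most $Cu^2$. For large $k$, at least $c\log k$ dyadic values lie in $[C_0/\sqrt k,1]$. Summing over them and using (10), we obtain $c\log k\le(\varepsilon+\sqrt2)^2$. Hence $\varepsilon^2\ge c'\log k$ for all sufficiently large $k$. $\square$
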